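\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\DeclareMathOperator{\sgn}{sgn}

\title{A Global Convergence Theory for Two-Layer Neural Networks\\ on Data of Low Intrinsic Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local theories explain how an over-parameterized two-layer network recovers a teacher once its loss is small. They do not say when gradient descent gets that far, and for isotropic Gaussian inputs, correlational query lower bounds rule out a general polynomial-time guarantee. We show that this obstruction disappears when the Gaussian inputs have low intrinsic dimension. Suppose the covariance has a polynomially large gap after its $k$-th eigenvalue, for a constant $k\ge2$. Then gradient descent with weight decay, run on both layers from random initialization, recovers in polynomial time every teacher whose neurons stay separated in the top eigenspace. Any separated teacher qualifies with high probability if that eigenspace is in random position. The neurons are recovered in all $d$ coordinates, so the student is also accurate far from the data. The teacher may have output weights of both signs and more neurons than dimensions. The required width depends on neither $d$ nor the target accuracy. We also show that a polynomial gap is necessary. The main tool is a \L{}ojasiewicz inequality for students with signed weights, which we prove by dilating the student neurons around a teacher neuron.
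\end{abstract}

\section{Introduction}

When labels come from a two-layer teacher network, a somewhat wider student trained by gradient descent often ends up copying the teacher's neurons. \citet{zgj} explained the last part of this process for positive output weights. Below a loss threshold that is independent of the student's width, the loss satisfies a \L{}ojasiewicz inequality, and gradient descent converges to the teacher. Their paper closes by asking when gradient descent can reach that threshold.

The known answers either restrict the teacher severely, for example to one neuron or to orthogonal neurons, or pay a cost exponential in its rank. For isotropic inputs some such price is unavoidable. There are separated teachers with $r$ neurons that cannot be learned from approximate gradients at cost below $d^{\Omega(r)}$ \citep{dkkz}. A theorem that covers all separated teachers must therefore use some property of the inputs. The property most often attributed to real data is that it lies near a set of low dimension. This suggests the following question.

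\begin{center}
\textit{If the inputs lie near a low-dimensional subspace, does gradient descent\\ recover the whole teacher in polynomial time?}
\end{center}

Fitting the teacher \emph{on} the subspace is easy. But that determines only $k$ of the $d$ coordinates of each neuron, and the fitted network may be wrong everywhere else. We prove that continued training finds the other coordinates too.

\begin{theorem}[Informal]\label{thm:informal}
Fix $k\ge2$. Let the inputs be Gaussian, with unit variance on a $k$-dimensional subspace in random position and variance $\sigma^2$ in the other directions. Let the teacher be any two-layer network with $r$ neurons that are $\Delta$-separated and have output weights of magnitude at least $\Delta$, of either sign. If $\sigma\le1/\mathrm{poly}(d,r/\Delta)$, then randomly initialized gradient descent with weight decay, on a student of width $\mathrm{poly}(r/\Delta)$, recovers all teacher neurons in $\R^d$ to accuracy $\epsilon$ in $\mathrm{poly}(1/\sigma,1/\epsilon)$ steps.
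\end{theorem}

The input distribution does not depend on $\epsilon$, and the algorithm is not told the subspace. Both layers are trained together with one step size. There is no spectral initialization, least-squares stage, pruning or restart. The polynomials have large degrees that depend on $k$, and we have not tried to optimize them. Some polynomial gap is needed: Theorem~\ref{thm:lower} gives a family of teachers that is learned in polynomial time when $\sigma=r^{-C}$, but is hard for all methods based on approximate gradients when $\sigma\ge r^{-0.49}$.

\subsection{Related Work}

\paragraph{Local convergence}
We take from \citet{zgj} the comparison of each teacher neuron with a nearby student, the use of test functions, and the observation that one error term has a favorable sign. They also noted that random neurons followed by least squares give a good starting point when $d$ is constant. \citet{zg} allow signed weights by using decreasing weight decay and a dual certificate, and our last stage uses both ideas. Their algorithm solves a convex program between gradient stages. It needs a non-degenerate second moment, and width exponential in the rank of the teacher. Related analyses of regularized losses appear in \citet{chizat} and \citet{akiyama}.

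\paragraph{Global convergence}
Mean-field results such as \citet{cb} allow general targets but do not give polynomial bounds. More specific results cover one neuron \citep{xudu}, two neurons \citep{llww} and orthogonal neurons \citep{lmz,zxdf}. \citet{zim} show that skip connections remove spurious minima for positive teachers whose neurons lie in a plane. In our setting the inputs have low dimension, while the teacher may have full rank.

\paragraph{Structured inputs}
A spike in the covariance helps to learn a single-index model \citep{ba,mwse}. \citet{mwe} learn multi-index models by mean-field Langevin dynamics, at a cost exponential in an effective dimension. Their guarantee concerns the risk under the training distribution. \citet{htw} study the difficulty of learning the directions normal to a data subspace. \citet{pds} ask when a shift of the training distribution makes a hard class learnable by gradient descent, and treat parities and juntas. Theorem~\ref{thm:informal} gives such a result for two-layer networks, using a single Gaussian. The delay between fitting and recovery in our analysis resembles the grokking studied by \citet{lyu}.

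\paragraph{Other algorithms and lower bounds}
For isotropic inputs, general teachers can be learned in time $(d/\epsilon)^{O(r^2)}$ \citep{cn}, and positive teachers in polynomial time \citep{ddwz,zheng}. These are specially designed algorithms. Correlational lower bounds are due to \citet{goel} and \citet{dkkz}, and we adapt the hard teacher of the latter. With queries, one can read off the neurons from the jumps of the gradient along a line \citep{milli,ckm}. Inputs near a subspace carry the same kind of information, and we show that ordinary training extracts it.

\subsection{Outline}
Section~\ref{sec:prelim} sets up the problem and Section~\ref{sec:main} states the results. Section~\ref{sec:fit} explains why recovery is harder than fitting. Section~\ref{sec:overview} reduces the gradient bounds to three lemmas and describes the stages of training. The appendices contain the remaining proofs.

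\section{Preliminaries}\label{sec:prelim}

\paragraph{Teacher and student}
The input is $x\sim N(0,\Sigma)$ in $\R^d$. The teacher and the student are
\[
f^*(x)=\sum_{i=1}^r a_i^*|v_i^\top x|,\qquad f(x)=\sum_{j=1}^m a_j|w_j^\top x|,
\]
where we normalize $\norm{v_i}=1$ and $\sum_i|a_i^*|=1$. All output weights may have either sign. As in \citet{zgj}, the absolute value makes the neurons identifiable. ReLU teachers are covered by Corollary~\ref{cor:sample}. With $\theta=(a,W)$ and residual $R=f-f^*$, put
\[
L(\theta)=\tfrac12\E[R(x)^2],\qquad F_\lambda(\theta)=L(\theta)+\tfrac\lambda2\norm\theta^2 .
\]
A copy of the teacher with $|a_j|=\norm{w_j}$ has $F_\lambda=\lambda$.

\paragraph{Training}
We start from $a_j=0$ and independent $w_j\sim N(0,I_d)$, and iterate
\begin{equation}\label{eq:gd}
\theta_{t+1}=\theta_t-\eta(\widehat\nabla_t+\lambda_t\theta_t),\qquad \norm{\widehat\nabla_t-\nabla L(\theta_t)}\le\tau .
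\end{equation}
The gradient errors may be adversarial.

\begin{definition}[Matching]
The student $\epsilon$-matches the teacher if some partition $T_1,\dots,T_r$ of $[m]$ satisfies
\[
\sum_i\sum_{j\in T_i}|a_j|\norm{w_j}\big(\angle(w_j,v_i)+\I_{a_ja_i^*<0}\big)+\sum_i\Big|\sum_{j\in T_i}a_j\norm{w_j}-a_i^*\Big|\le\epsilon .
\]
\end{definition}
Angles are measured between lines, so they lie in $[0,\pi/2]$. Matching implies $|f(x)-f^*(x)|\le\epsilon\norm x$ for \emph{every} $x\in\R^d$.

\paragraph{Assumptions}
Fix $2\le k<d$ and parameters $\Delta,\gamma\in(0,1/2]$.

\begin{assumption}[Spectral gap]\label{as:gap}
The eigenvalues $1=\mu_1\ge\dots\ge\mu_d$ of $\Sigma$ satisfy $\mu_k\ge\Delta^2$ and $\sigma^2\ge\mu_{k+1}\ge\mu_d\ge\gamma^2\sigma^2$.
\end{assumption}

We can then write $x=Mz+\sigma y$. Here $z\sim N(0,I_k)$, and $M\in\R^{d\times k}$ has singular values in $[\Delta,1]$. The vector $y$ is an independent Gaussian, orthogonal to the range of $M$, with covariance at most $I$. We call $\tilde w=M^\top w\in\R^k$ the \emph{visible part} of $w$. Let $b_i=|a_i^*|\norm{\tilde v_i}$ and $b=\sum_ib_i$.

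\begin{assumption}[Visible separation]\label{as:sep}
We have $\angle(\tilde v_i,\tilde v_{i'})\ge\Delta$ for all $i\ne i'$. For all $i$ we have $b_i\ge\Delta b$ and $\norm{\tilde v_i}\ge\gamma$.
\end{assumption}

In particular $r\le1/\Delta$ and $\gamma\le b\le1$. No alignment between the teacher and the data is required, as the next claim shows.

\begin{claim}\label{claim:random}
Fix a teacher with $\angle(v_i,v_{i'})\ge\Delta_0$ and $|a_i^*|\ge\Delta_0$, and let $\Delta_0,p\le1/2$. Suppose $\mu_k\ge\Delta_0^2$ and the top eigenspace is uniformly random. With probability $1-p$, Assumption~\ref{as:sep} holds with $\Delta=(\Delta_0p)^C$ and $\gamma=\Delta/\sqrt d$.
\end{claim}

\paragraph{Notations}
Norms of vectors and matrices are Euclidean. For functions of the input, $\norm\cdot$ and $\ip\cdot\cdot$ refer to the Gaussian $L^2$ space. Let $p\le1/2$ be the failure probability and put
\[
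A=\frac{dm}{\Delta\gamma p}.
\]
Constants $c,C>0$ depend only on $k$, and $P$ denotes a quantity of the form $A^C$. All three may change from line to line. Except in Claim~\ref{claim:random} and Theorem~\ref{thm:lower}, Assumptions~\ref{as:gap} and~\ref{as:sep} are in force, and $\sigma\le A^{-C}$ for a large enough $C$.

We write $G(w)=\E[R(x)\sgn(w^\top x)x]$. Then $\norm{G(w)}\le\norm R$, $\nabla_{w_j}L=a_jG(w_j)$ and $\partial_{a_j}L=w_j^\top G(w_j)$. At $w_j=0$ these formulas, with $\sgn0=0$, define the gradient. Replacing $w_j$ by $-w_j$ changes neither $f$ nor any gradient norm, and we do so freely.

\section{Main Results}\label{sec:main}

\subsection{Gradient Lower Bounds}

The first result describes the landscape. Part (a) allows any amount of cancellation between student neurons, but it only resolves residuals down to about $\sigma$. Part (b) works at every smaller scale.

\begin{theorem}[Gradient Lower Bounds]\label{thm:grad}
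Let $B=1+\norm\theta$ and $\rho=\norm R+\sigma B^2$.

(a) Suppose $\rho\le b\Delta^C$ and $\norm{w_j}^2\le a_j^2+A$ for all $j$. Put
\[
\omega=\Delta^{-C}(\rho/b)^c+PB^3\sigma^{1/24},\qquad Z=\rho^2+(B+P)\norm{\nabla L}.
\]
Then for every $\lambda\ge0$,
\begin{align}
\tfrac12\ip\theta{\nabla L}&\ge\norm R^2-P\norm{\nabla L}-\omega Z,\label{eq:a1}\\
F_\lambda-\lambda&\le PB\norm{\nabla F_\lambda}+\omega Z.\label{eq:a2}
\end{align}

(b) Let $\zeta\le A^{-C}$. If $0<\lambda\le\zeta^4\sigma^2$ and $F_\lambda\le\lambda(1+4\zeta)$, then $F_\lambda-\lambda\le P\norm{\nabla F_\lambda}$.
\end{theorem}

The threshold $b\Delta^C$ in (a) does not depend on $m$. This is what allows a randomly initialized student of moderate width to reach it.

\subsection{Global Convergence}

\begin{theorem}[Main Result]\label{thm:main}
There are constants $C_0,\dots,C_3$, depending only on $k$, with the following property. Let Assumptions~\ref{as:gap} and~\ref{as:sep} hold with
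\[
m\ge\Delta^{-C_0}\log(1/p),\qquad\sigma\le A^{-C_2}.
\]
For any $\epsilon\in(0,1/2]$, run \eqref{eq:gd} with $\eta,\tau\le(\sigma\epsilon)^{C_3}$ and
\[
\lambda_t=\zeta^4\sigma^2\max\big\{(1+\zeta)^{-\lfloor t/T\rfloor},\ \epsilon^8\big\},\qquad\zeta=A^{-C_1},\qquad T=\lceil(\sigma\epsilon)^{-21}/\eta\rceil .
\]
With probability at least $1-p$ over the initialization, $\theta_t$ $\epsilon$-matches the teacher for all $t\ge T_*:=(1+\lceil16\zeta^{-1}\log(1/\epsilon)\rceil)T$.
\end{theorem}

For $\eta=(\sigma\epsilon)^{C_3}$ we have $T_*=\mathrm{poly}(1/\sigma,1/\epsilon)$. This is polynomial in all parameters whenever $1/\sigma$ is. Together with Claim~\ref{claim:random}, it gives Theorem~\ref{thm:informal}.

\subsection{Sample Complexity and ReLU Teachers}

\begin{corollary}\label{cor:sample}
Take $\eta=\tau=(\sigma\epsilon)^{C_3}$ in Theorem~\ref{thm:main}.

(a) Let the labels have conditional mean $f^*(x)$ and conditional variance at most $1$. With probability $1-2p$, SGD with fresh mini-batches of size $\mathrm{poly}(1/\sigma,1/\epsilon)$ $\epsilon$-matches the teacher at step $T_*$.

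(b) Let the teacher be $2\sum_ia_i^*\mathrm{ReLU}(v_i^\top x)$. Add a linear term $u^\top x$ to the student, and train it by the same rule from $u=0$. Then Theorem~\ref{thm:main} and part (a) still hold, and the final error at every $x$ is at most $2\epsilon\norm x$.
\end{corollary}

\subsection{A Polynomial Gap Is Necessary}

A correlational query of tolerance $\tau$ returns $\ip q{f^*}$ up to error $\tau$, for a chosen function $q$ with $\norm q\le1$. An approximate gradient as in \eqref{eq:gd} can be computed from $m(d+1)$ such queries, with polynomially related tolerance.

\begin{theorem}\label{thm:lower}
Let $\Sigma=\mathrm{diag}(1,1,\sigma^2,\dots,\sigma^2)$ with $0<\sigma\le1$, let $d\ge C$, and let $r$ be even. There is a family of teachers satisfying Assumptions~\ref{as:gap} and~\ref{as:sep} with $k=2$, $\Delta=1/r$ and $\gamma=1/2$, for which the following holds. Suppose $2e^{-r\sigma^2/8}\le\tau\le cr^{-2}$. Any algorithm that learns each member to $L^2$ error $cr^{-2}$ with probability $1/2$ needs at least $\tau^2e^{cd}/4-1$ correlational queries of tolerance $\tau$.
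\end{theorem}

Take $d=r$. For $\sigma\ge r^{-0.49}$, either the precision or the number of queries must be superpolynomial. For $\sigma=r^{-C}$, Theorem~\ref{thm:main} learns the same teachers in polynomial time.

\section{Fitting vs.\ Recovering}\label{sec:fit}

A small example shows what training has to overcome. Take $\Sigma=\mathrm{diag}(1,1,\sigma^2)$ and $f^*(x)=|x_1|$, and consider three students.
\begin{enumerate}
\item The student $|x_1+x_3|$ is $45^\circ$ away from the teacher, but its loss is only $\Theta(\sigma^2)$.
\item The student $\frac12|x_1+x_3|+\frac12|x_1-x_3|$ has the correct average neuron. Its residual is $\max\{|x_3|-|x_1|,0\}$, so its loss is $\Theta(\sigma^3)$. Both of its neurons are still $45^\circ$ away.
\item The student $|x_1|+a|w^\top x|-a|w^\top x|$ has zero loss for every $a$ and $w$.
\end{enumerate}
Weight decay slightly below $\sigma^2$ separates all three from the teacher. The first pays through its loss, and the other two pay through their norm. To use this, we must first drive the loss down to about $\sigma^2$. That is far below what $m$ fixed random features can reach, so the neurons have to move. Weight decay is negligible during this descent, and by the third example the loss does not bound the weights. We therefore need a gradient inequality that holds for signed students without regularization, and that also prevents the weights from growing.

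\section{Proof Overview: Wedges, Dilations and Certificates}\label{sec:overview}

\subsection{Gradient Lower Bounds (Theorem~\ref{thm:grad}): Reduction to Wedges}

Since $f$ is $2$-homogeneous in $\theta$,
\begin{equation}\label{eq:euler}
\tfrac12\ip\theta{\nabla F_\lambda}=\norm R^2+\tfrac\lambda2\norm\theta^2+\ip R{f^*}=F_\lambda+\tfrac12\norm R^2+\ip R{f^*}.
\end{equation}
So we need a lower bound on $\ip R{f^*}$. Define the \emph{wedge function}
\[
\Psi_{v,w}(x)=v^\top x\,\big(\sgn(v^\top x)-\sgn(w^\top x)\big)\ge0 .
\]
For any $w$,
\begin{equation}\label{eq:wedge}
\ip R{|v_i^\top x|}=v_i^\top G(w)+\ip R{\Psi_{v_i,w}} .
\end{equation}
Call student $j$ \emph{heavy} if $|a_j|\ge1/P$. For a heavy student,
\begin{equation}\label{eq:heavy}
\norm{G(w_j)}\le P\norm{\nabla L}\qquad\text{and}\qquad\norm{G(w_j)}\le\lambda+PB\norm{\nabla F_\lambda}.
\end{equation}
The first bound is immediate. For the second, combine $a_jG(w_j)=\nabla_{w_j}F_\lambda-\lambda w_j$ with
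\begin{equation}\label{eq:balance}
\lambda(\norm{w_j}^2-a_j^2)=w_j^\top\nabla_{w_j}F_\lambda-a_j\partial_{a_j}F_\lambda,
\end{equation}
which gives $\lambda\norm{w_j}\le\lambda|a_j|+B\norm{\nabla F_\lambda}/|a_j|$.

A heavy student can be found at an angle of order $\norm R^{2/3}$ from each teacher neuron. Its wedge then has norm of order $\norm R$. Cauchy--Schwarz therefore bounds the wedge terms only by a large multiple of $\norm R^2$, and \eqref{eq:euler} needs a small multiple. We obtain this gain in two ways.

\subsection{Dilation Controls the Wedges}

\begin{lemma}[Dilation]\label{lem:coarse}
Under the hypotheses of Theorem~\ref{thm:grad}(a), there are heavy students $j(1),\dots,j(r)$ with
\[
\ip R{f^*}\ge-\sum_i|a_i^*|\norm{G(w_{j(i)})}-\omega Z .
\]
\end{lemma}

\citet{zgj} observed that two students at angle $\delta$ on either side of a teacher neuron have loss of order $\delta^3$. The same scaling holds for small clusters with any signs. Thus contracting the students toward a teacher neuron reduces the nearby part of the loss at a definite rate. If the gradient is small, that part of the loss must be small, and it is the only part a wedge can see. Appendix~\ref{app:coarse} makes this precise by a weighted identity in the style of \citet{poho}. This is where we use that $k$ is constant.

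Lemma~\ref{lem:coarse}, together with \eqref{eq:euler}, \eqref{eq:heavy} and $\sum_i|a_i^*|=1$, gives Theorem~\ref{thm:grad}(a).

\subsection{Weight Decay Aligns the Neurons}

From now on $T_i$ is the set of students $j$ for which $\Sigma^{1/2}w_j$ is closest in angle to $\Sigma^{1/2}v_i$, with ties broken arbitrarily. Let $m_j=|a_j|\norm{w_j}$. The mass with the wrong sign is
\[
\nu=\sum_i\sum_{j\in T_i}m_j\I_{a_ja_i^*<0}.
\]

\begin{lemma}[Certificate]\label{lem:cert}
If $0<\lambda\le\sigma^2$ and $F_\lambda\le\lambda(1+u)$ with $u\in[0,1]$, then
\[
\nu+\sum_i\sum_{j\in T_i}m_j\angle(w_j,v_i)^2+\sum_i\Big|\sum_{j\in T_i}a_j\norm{w_j}-a_i^*\Big|\le P\big(u+(\lambda/\sigma^2)^{1/4}\big).
\]
\end{lemma}

The loss forces the vectors $\pm a_jw_j$ near teacher $i$ to add up to about $a_i^*v_i$. The norm bound then makes the triangle inequality almost tight, so these vectors are nearly parallel in $\R^d$.

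\subsection{Convexity Controls the Wedges at Small Scales}

\begin{lemma}[Near-Convexity]\label{lem:fine}
If $\norm\theta\le2$ and $\norm R,\nu\le A^{-C}$, there are heavy students $j(1),\dots,j(r)$ with
\[
\ip R{f^*}\ge-\sum_i|a_i^*|\norm{G(w_{j(i)})}-\tfrac12\norm R^2 .
\]
\end{lemma}

When $\nu$ is small, $\sgn(a_i^*)R$ is almost convex on each side of the hyperplane of $v_i$. A convex function with small $L^2$ norm cannot be very negative near an end of its domain, and the wedge lies at that end.

To deduce Theorem~\ref{thm:grad}(b), note that its hypotheses give $\norm\theta\le2$ and $\norm R\le2\sigma$. Lemma~\ref{lem:cert} gives $\nu\le P\zeta$. Now apply Lemma~\ref{lem:fine}, \eqref{eq:euler} and \eqref{eq:heavy}.

\subsection{Proof Sketch of the Global Convergence Theorem (Theorem~\ref{thm:main})}

The analysis has four stages. First, the output weights fit the visible teacher coarsely while the neurons barely move. Second, \eqref{eq:a1} drives the loss to about $\sigma^2$. The same inequality says that $-\nabla L$ has only a small outward component, so $\norm\theta$ stays below $P\log(1/\sigma)$. Third, \eqref{eq:a2} brings $F_\lambda$ close to $\lambda$, which aligns the neurons in $\R^d$. Finally, Theorem~\ref{thm:grad}(b) keeps $F_\lambda$ close to $\lambda$ as $\lambda$ decreases. The details are in Appendix~\ref{app:main}.

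\section{Conclusion}

A polynomial spectral gap in the inputs lets gradient descent recover any visibly separated two-layer teacher in polynomial time. Without a gap of polynomial size, methods based on approximate gradients cannot do so. Our proof needs Gaussian inputs, bias-free networks and a constant $k$, and the exponents in the upper and lower bounds on the gap are far apart. It would be interesting to find the true exponent, and to treat curved manifolds and spectra that decay without a gap.

\appendix

\section{Proof of the Dilation Lemma (Lemma~\ref{lem:coarse})}\label{app:coarse}

\subsection{The Visible Loss Is a Sobolev Norm}

Let $R_0(z)=R(Mz)$ be the visible residual. We have $|R(x)-R_0(z)|\le\sigma Y$, where
\[
Y=\sum_j|a_j||w_j^\top y|+\sum_i|a_i^*||v_i^\top y|
\]
is independent of $z$ and satisfies $\norm Y\le B^2$. Hence $\norm{R_0}\le\rho$.

Let $K\ge k$ be the least integer with $K\equiv2\pmod4$. Put $n=K-1$ and $s=(n+3)/2$, so that $s$ is an even integer. Regard $\R^k$ as a subspace of $\R^K$, and pad $z$ with independent standard Gaussians. Define
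\[
V_0(u)=\E[R_0(z)|u^\top z|],\qquad\Lambda[\chi]=\sum_ja_j\chi(\tilde w_j)-\sum_ia_i^*\chi(\tilde v_i),
\]
for $u\in\R^K$ and for even, positively $1$-homogeneous functions $\chi$. Thus $\Lambda$ is an even signed measure on $S^n$, and $\Lambda[V_0]=\norm{R_0}^2$.

We use the classical eigenvalues of the cosine transform \citep[Section~3.4]{groemer}. On spherical harmonics of even degree $\ell$, the kernel $|u^\top z|$ acts by a constant multiple of
\[
(-1)^{\ell/2}\frac{\Gamma((\ell-1)/2)}{\Gamma((\ell+K+1)/2)}=\frac{(-1)^{\ell/2}\,2^s}{(\ell-1)(\ell+1)\cdots(\ell+K-1)} .
\]
The factors in the denominator pair up:
\[
(\ell-1+2i)(\ell+K-1-2i)=\ell(\ell+K-2)+(2i-1)(K-1-2i).
\]
Here $\ell(\ell+K-2)$ is the eigenvalue of the spherical Laplacian $-\nabla_S^2$. Up to a positive constant, $V_0$ is obtained from $\Lambda$ by applying the cosine transform twice. Therefore $D^2V_0=\Lambda$, where $D$ is the differential operator
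\[
D=c_K\prod_{i=0}^{s/2-1}\big(-\nabla_S^2+(2i-1)(K-1-2i)\big).
\]
It has order $s$ and annihilates linear functions. Its eigenvalues in even degrees have size $\Theta((1+\ell)^s)$. A finite measure lies in $H^{-(n+1)/2}$, so $V_0\in H^{s+1}$. Since $H^s\subset C^1$, for every even $\chi\in H^s$ we get
\begin{equation}\label{eq:sob}
\Lambda[\chi]=\int_{S^n}DV_0\,D\chi,\qquad\norm{V_0}_{H^s}\le C\rho,\qquad|\Lambda[\chi]|\le C\rho\norm\chi_{H^s}.
\end{equation}

Fix a unit vector $e$ and use the chart $\xi\mapsto e+\xi$, with $\xi\in e^\perp\cong\R^n$. We write $|\xi|$ for the norm in the chart. Put
\[
V(\xi)=V_0(e+\xi),\qquad U(\xi)=V(\xi)-V(0)-\xi\cdot\nabla V(0).
\]
A function $\chi(\xi)$ supported in the unit ball extends to an even homogeneous function. For such $\chi$, \eqref{eq:sob} reads
\begin{equation}\label{eq:chart}
\Lambda[\chi]=\int QV\,Q\chi\,d\xi=\int QU\,Q\chi\,d\xi .
\end{equation}
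Here $Q$ is $D$ written in the chart, including the homogeneity factor and the square root of the volume element. Its coefficients are smooth and depend only on $K$. It annihilates affine functions, which gives the second equality. Its principal part at $\xi=0$ is a nonzero multiple $Q_0$ of the $(s/2)$-th power of the Euclidean Laplacian.

\subsection{A Weighted Dilation Identity}

Define $N(U)^2=\sum_{j=0}^s|\xi|^{2(j-s)}|\partial^jU|^2$, where $\partial^jU$ collects the derivatives of order $j$.

\begin{lemma}\label{lem:decay}
(a) We have $\int_{|\xi|\le1}N(U)^2\le C\rho^2$. For $|\xi|\le1/2$,
\[
|U(\xi)|+|\xi||\nabla U(\xi)|\le C|\xi|^{3/2}\Big(\int_{|\xi'|\le2|\xi|}N(U)^2\Big)^{1/2}.
\]
(b) Let $0<2\delta_1\le\delta_2\le1$. There is a smooth vector field $X=\varphi(\xi)\xi$, with $0\le\varphi\le1$ and support in $|\xi|\le\delta_2$, such that $\norm X_{H^s}\le C\delta_1^{-1/2}$ and
\[
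\int_{|\xi|\le\delta_1}N(U)^2\le C\,|\Lambda[X\cdot\nabla U]|+C\big((\delta_1/\delta_2)^c+\delta_2\big)\rho^2 .
\]
\end{lemma}

\begin{proof}
Let $H\in H^s(\R^n)$ have compact support, with $H(0)=0$ and $\nabla H(0)=0$. We claim
\begin{equation}\label{eq:hardy}
\int N(H)^2\le C\int(Q_0H)^2 .
\end{equation}
Hardy's inequality along rays gives $\int|\xi|^{-2t}|h|^2\le C\int|\xi|^{2-2t}|\nabla h|^2$ for compactly supported $h$. It holds if $2t<n$. It also holds if $2t>n$ and $h$ is continuous with $h(0)=0$. Apply it to $h=\partial^jH$ with $t=s-j$, for $j=s-1,\dots,0$. The exponent $2t=n+3-2j$ is below $n$ for $j\ge2$, and above $n$ for $j=0,1$. Plancherel's theorem bounds the term $j=s$. This proves \eqref{eq:hardy}.

(a) Apply \eqref{eq:hardy} to $U$ times a fixed cutoff, and use \eqref{eq:sob}. For the pointwise bound, rescale the embedding $H^s\subset C^1$ to the ball of radius $|\xi|/2$ about $\xi$, and use $s-n/2=3/2$.

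(b) Fix a smooth cutoff $0\le\chi_0\le1$ that equals $1$ on $|\xi|\le1/2$ and is supported in the unit ball. For $\beta\in(0,1]$ to be chosen, put
\[
\psi=(1+|\xi|^2/\delta_1^2)^{-\beta/2}\chi_0(\xi/\delta_2),\qquad\varphi=\psi^2,\qquad\vartheta=(\delta_1/\delta_2)^\beta .
\]
For $1\le j\le s$, with $C$ independent of $\beta$,
\begin{equation}\label{eq:slow}
|\xi|^j|\partial^j\psi|\le C(\beta\psi+\vartheta),\qquad|\xi|^j|\partial^j\varphi|\le C(\beta\varphi+\vartheta^2).
\end{equation}
The terms with $\vartheta$ arise when a derivative falls on the cutoff. Also $|\partial^jX|\le C(\delta_1+|\xi|)^{1-j}$, so $\norm X_{H^s}^2\le C\delta_1^{n+2-2s}=C/\delta_1$. Let
\[
I=\int\varphi N(U)^2,\qquad\mathcal E=\beta I+(\vartheta^2+\delta_2)\rho^2 .
\]
Both are finite by (a).

Since $U$ is locally in $H^{s+1}$, we may take $\chi=X\cdot\nabla U$ in \eqref{eq:chart}. Integration by parts gives
\[
\Lambda[X\cdot\nabla U]=-\frac12\int(\operatorname{div}X)(QU)^2+\int QU\,[Q,X\cdot\nabla]U ,
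\]
where the bracket is the commutator, an operator of order $s$. The top-order coefficients of $Q-Q_0$ vanish at $0$. By Leibniz's rule, $(Q-Q_0)U$ and $[Q-Q_0,X\cdot\nabla]U$ are therefore $O(|\xi|N(U))$. The corresponding expressions with $Q_0$ are $O(N(U))$. So replacing $Q$ by $Q_0$ costs $O(\delta_2\rho^2)$.

Next, $[Q_0,\xi\cdot\nabla]=sQ_0$ and $\operatorname{div}X=n\varphi+\xi\cdot\nabla\varphi$. By \eqref{eq:slow}, the terms in which $\varphi$ is differentiated contribute $O(\mathcal E)$. Hence
\[
\Lambda[X\cdot\nabla U]=\Big(s-\frac n2\Big)\int\varphi(Q_0U)^2+O(\mathcal E)=\frac32\int\varphi(Q_0U)^2+O(\mathcal E).
\]
Apply \eqref{eq:hardy} to $H=\psi U$, and use \eqref{eq:slow} to move $\psi$ through the derivatives:
\[
I\le C\int N(\psi U)^2+C\mathcal E\le C\int\varphi(Q_0U)^2+C\mathcal E\le C|\Lambda[X\cdot\nabla U]|+C\mathcal E .
\]
Choose $\beta$, depending only on $k$, so small that the term $C\beta I$ can be absorbed on the left. Finally, $\varphi\ge1/2$ on $|\xi|\le\delta_1$.
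\end{proof}

\subsection{Proof of Lemma~\ref{lem:coarse}}

Put $\delta=C(\rho/(\Delta b))^{2/3}$ with $C$ large, $\delta_1=\delta^{15/16}$ and $\delta_2=\delta^{7/8}$. The hypothesis on $\rho$ ensures $\delta^{1/16}\le\Delta/4$. Thus $4\delta\le\delta_1\le\delta_2/4$ and $\delta_2<\Delta$. Since $\sigma\le\rho\le\delta^{3/2}$ and $\delta_2\le P\rho^{7/12}$,
\begin{equation}\label{eq:scales}
\sigma\delta_2^2+\sigma^{1/2}\delta_2\rho\le P\sigma^{1/12}\rho^2 .
\end{equation}
Fix $i$ and use the chart at $e=\tilde v_i/\norm{\tilde v_i}$. For each student in the chart, choose the sign of $w_j$ so that $\tilde w_j^\top e>0$. Write $\tilde w_j=(\tilde w_j^\top e)(e+\xi_j)$ and $c_j=a_j\tilde w_j^\top e$. No other teacher neuron lies in $|\xi|\le\delta_2$. So for $\chi$ supported there,
\[
\Lambda[\chi]=\sum_jc_j\chi(\xi_j)-\sgn(a_i^*)b_i\chi(0).
\]

\paragraph{Step 1: a heavy neighbor.}
By \eqref{eq:sob}, $|\Lambda[\chi_0(\cdot/\delta)]|\le C\rho\delta^{-3/2}\le b_i/2$. Hence some student, which we index by $*$, has $|\xi_*|\le\delta$ and $|c_*|\ge b_i/(2m)\ge1/P$. It is heavy, because $|c_*|\le|a_*|\norm{w_*}$ and $\norm{w_*}^2\le a_*^2+A$. Moreover,
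\begin{equation}\label{eq:notsteep}
\norm{w_*}/(\tilde w_*^\top e)=|a_*|\norm{w_*}/|c_*|\le PB^2 .
\end{equation}
We take $j(i)$ to be this student.

\paragraph{Step 2: the local energy is small.}
Let $X$ be as in Lemma~\ref{lem:decay}. Put $X_j=X(\xi_j)\in\R^k$ and $S=\sum_jc_jX_j=\Lambda[X]$. By \eqref{eq:sob}, $\norm S\le C\delta_1^{-1/2}\rho$. Define
\[
G_0(w)=\E[R_0\sgn(\tilde w^\top z)z],\quad G_1(w)=\E[R\sgn(\tilde w^\top z)z],\quad G_2(w)=\E[R\sgn(w^\top x)z].
\]
Since $G_0(w)=\nabla V_0(\tilde w)$ and $X(0)=0$,
\[
\Lambda[X\cdot\nabla U]=S\cdot\nabla U(\xi_*)+\sum_jc_jX_j\cdot\big(G_0(w_j)-G_0(w_*)\big).
\]
By Lemma~\ref{lem:decay}(a), the first term is at most $C(\delta/\delta_1)^{1/2}\rho^2$ in absolute value. In the sum we replace $G_0$ by $G_2$ in two steps.

If $X_j\ne0$, the signs of $\tilde w_j^\top z$ and $\tilde w_*^\top z$ differ on a wedge of angle at most $2\delta_2$. Since $Y$ is independent of $z$,
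\[
\norm{(G_1-G_0)(w_j)-(G_1-G_0)(w_*)}\le C\sigma B^2\delta_2 .
\]
Next, the signs of $w^\top x$ and $\tilde w^\top z$ can differ only on the event $\mathcal F_w=\{|\tilde w^\top z|\le\sigma|w^\top y|\}$. It satisfies
\begin{equation}\label{eq:flip}
\E\big[(1+\norm z^2)\I_{\mathcal F_w}\mid y\big]\le C\sigma|w^\top y|/\norm{\tilde w}.
\end{equation}
Cauchy--Schwarz gives $\norm{G_2(w)-G_1(w)}\le C\rho(\sigma\norm w/\norm{\tilde w})^{1/2}$. Now use $|c_j|\le|a_j|\norm{\tilde w_j}$, $\norm{X_j}\le\delta_2$ and \eqref{eq:notsteep}. The two replacements together cost at most $PB^4(\sigma\delta_2^2+\sigma^{1/2}\delta_2\rho)$.

Since $z=(M^\top M)^{-1}M^\top x$, we have $\norm{G_2}\le\norm G/\Delta$. Therefore
\[
\Big|\sum_jc_jX_j\cdot G_2(w_j)\Big|\le\frac{\delta_2}\Delta\sum_j\norm{w_j}\norm{\nabla_{w_j}L}\le\frac{\delta_2B}\Delta\norm{\nabla L},\qquad|S\cdot G_2(w_*)|\le\delta P\norm{\nabla L}.
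\]
The last bound uses \eqref{eq:heavy} and $\norm S\le C\delta$. Lemma~\ref{lem:decay}(b) and \eqref{eq:scales} now give
\begin{equation}\label{eq:J}
J:=\int_{|\xi|\le\delta_1}N(U)^2\le\big(C\delta^c/\Delta+PB^4\sigma^{1/12}\big)Z .
\end{equation}

\paragraph{Step 3: the wedge.}
Let $\Psi=\Psi_{v_i,w_*}(x)$ and $\Psi_0=\Psi_{\tilde v_i,\tilde w_*}(z)$. Homogeneity gives $e^\top\nabla V_0(e+\xi)=V(\xi)-\xi\cdot\nabla V(\xi)$. Hence, by Lemma~\ref{lem:decay}(a),
\begin{equation}\label{eq:w0}
|a_i^*\ip{R_0}{\Psi_0}|=b_i\,|\xi_*\cdot\nabla U(\xi_*)-U(\xi_*)|\le Cb_i\delta^{3/2}\sqrt J\le\frac{Cb_i}{\Delta b}\,\rho\sqrt J .
\end{equation}
It remains to compare this with $\ip R\Psi$. We have
\begin{align*}
\Psi-\Psi_0={}&\sigma v_i^\top y\,\big(\sgn(\tilde v_i^\top z)-\sgn(\tilde w_*^\top z)\big)\\
&+v_i^\top x\,\big(\sgn(v_i^\top x)-\sgn(\tilde v_i^\top z)\big)-v_i^\top x\,\big(\sgn(w_*^\top x)-\sgn(\tilde w_*^\top z)\big).
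\end{align*}
The first term has norm at most $C\sigma\delta^{1/2}$. For $u\in\{v_i,w_*\}$, on $\mathcal F_u$ we have
\[
|v_i^\top x|\le\delta\norm z+\sigma|u^\top y|/(\tilde u^\top e)+\sigma|v_i^\top y| .
\]
By \eqref{eq:notsteep} and \eqref{eq:flip}, the other two terms have norm at most $C(\delta+\sigma PB^2)(\sigma PB^2)^{1/2}$. As $\sigma\le\delta$, we get $\norm{\Psi-\Psi_0}\le PB^3\sigma^{1/2}\delta$. Also $\E\Psi_0\le C\delta^2$. So, by \eqref{eq:scales},
\[
|\ip R\Psi-\ip{R_0}{\Psi_0}|\le\rho\norm{\Psi-\Psi_0}+\sigma\,\E[Y]\,\E[\Psi_0]\le PB^3\sigma^{1/12}\rho^2 .
\]
Combine this with \eqref{eq:J}, \eqref{eq:w0} and $\rho^2\le Z$, and sum over $i$. This gives $\sum_i|a_i^*\ip R{\Psi_{v_i,w_{j(i)}}}|\le\omega Z$. The lemma follows from \eqref{eq:wedge}.\qed

\section{Proof of the Certificate Lemma (Lemma~\ref{lem:cert})}

Write $x=\Sigma^{1/2}g$ with $g\sim N(0,I_d)$, and let $e_i$ be the unit vector along $\Sigma^{1/2}v_i$. Its angle to its projection on the top eigenspace is at most $\sigma/\gamma\le\Delta/4$. So the $e_i$ are $\Delta/2$-separated. It follows that
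\begin{equation}\label{eq:far}
\angle(\Sigma^{1/2}w,e_i)\ge\Delta/4\quad\text{if $w$ is another teacher neuron or a student outside $T_i$.}
\end{equation}
Choose signs so that $w_j^\top\Sigma v_i\ge0$ for $j\in T_i$. The hypothesis gives $\norm R\le2\sqrt\lambda$ and $\sum_jm_j\le\norm\theta^2/2\le1+u$.

Let $\iota=\sqrt\lambda/\sigma$, and let $l$ be the least positive odd integer with $l\ge32\Delta^{-2}\log(1/\iota)$. Then $\cos^l(\Delta/4)\le\iota$. Let $h_l$ be the normalized Hermite polynomial. The $l$-th Hermite coefficient $\hat s_l$ of the sign function satisfies
\[
\hat s_l^2=\frac2\pi\frac{((l-2)!!)^2}{l!}\ge c\,l^{-3/2}.
\]
Let $q_i(w)$ be the $l$-th power of the correlation between $w^\top x$ and $v_i^\top x$. Then
\[
\frac1{\hat s_l}\E\big[h_l(e_i^\top g)\nabla_xR\big]=\sum_ja_jq_i(w_j)w_j-\sum_{i'}a_{i'}^*q_i(v_{i'})v_{i'} .
\]
Gaussian integration by parts gives $\norm{\E[h_l(e_i^\top g)\nabla_gR]}\le\sqrt{l+1}\,\norm R$. Since $\nabla_x=\Sigma^{-1/2}\nabla_g$, the left side has norm at most $Cl^{5/4}\iota/\gamma$. The neurons in \eqref{eq:far} contribute at most $3\iota$ to the right side. Writing $q_j=q_i(w_j)\in[0,1]$ for $j\in T_i$, we obtain
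\[
\Big\|\sum_{j\in T_i}a_jq_jw_j-a_i^*v_i\Big\|\le\varepsilon':=P\sqrt\iota .
\]
Let $t_j=\sgn(a_ja_i^*)\,v_i^\top w_j/\norm{w_j}$. Taking the inner product with $\sgn(a_i^*)v_i$ gives
\begin{equation}\label{eq:mass}
\sum_{j\in T_i}m_jq_jt_j\ge|a_i^*|-\varepsilon' .
\end{equation}
Sum over $i$ and use $1-q_jt_j\ge(1-t_j)/2$. This yields $\sum_jm_j(1-t_j)\le2(u+r\varepsilon')$.

We always have $1-t_j\ge c\,\angle(w_j,v_i)^2$. If $a_ja_i^*<0$, then with $\bar w_j=w_j/\norm{w_j}$,
\[
2(1-t_j)=\norm{\bar w_j+v_i}^2\ge\norm{\Sigma^{1/2}(\bar w_j+v_i)}^2\ge\norm{\Sigma^{1/2}v_i}^2\ge\gamma^2 .
\]
This bounds the first two terms in the lemma. Finally, \eqref{eq:mass} and $\sum_jm_j\le1+u$ imply
\[
\sum_i\Big|\sum_{j\in T_i}m_j-|a_i^*|\Big|\le u+2r\varepsilon' .
\]
The third term in the lemma exceeds this sum by at most $2\nu$.\qed

\section{Proof of the Near-Convexity Lemma (Lemma~\ref{lem:fine})}

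We keep the notation $g$ and $e_i$. If $R=0$, replace $\norm R$ below by an arbitrarily small positive number. Write $R=\sum_oc_o|u_o^\top g|$, where $o$ runs over all student and teacher neurons and $\norm{u_o}=1$. Then $\sum_o|c_o|\le3$. Teacher $i$ has a coefficient of size $\beta_i=|a_i^*|\norm{\Sigma^{1/2}v_i}\ge\Delta\gamma$, and $\sum_i\beta_i\le1$.

Fix $i$ and split $g=te_i+g'$ with $g'\perp e_i$. Given $g'$, the residual is piecewise linear in $t$. A neuron at angle $\alpha_o<\pi/2$ from $e_i$ changes the slope by $2c_o\cos\alpha_o$ at a point $t_o\sim N(0,\tan^2\alpha_o)$. In particular $\Pr(|t_o|\le h)\le h/\alpha_o$. Neurons orthogonal to $e_i$ have no kink.

\paragraph{Step 1: a heavy neighbor.}
This step is a variant of the test function argument of \citet{zgj}. Let $\chi_0$ be the cutoff above, now on $\R$. For $h_0\le1$, two integrations by parts give
\[
\Big|\E_{g'}\sum_o2c_o\cos\alpha_o\,\chi_0(t_o/h_0)\Big|=\Big|\E_{g'}\int R\,h_0^{-2}\chi_0''(t/h_0)\,dt\Big|\le Ch_0^{-3/2}\norm R .
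\]
Take $h_0=(2C\norm R/\beta_i)^{2/3}$, so that the right side is $\beta_i/2$. Let $\delta=12h_0/\beta_i$. Then $\delta\le P\norm R^{2/3}<\Delta/2$. Teacher $i$ contributes $2\beta_i$ in absolute value. The neurons with $\alpha_o>\delta$ contribute at most $\beta_i/2$. So the students within angle $\delta$ have $\sum|c_o|\ge\beta_i/2$. Since $\norm{w_j}\le2$, one of them has $|a_j|\ge\beta_i/(4m)$. Call it $j(i)$. Orient it so that $\Sigma^{1/2}w_{j(i)}$ is a positive multiple of $e_i+\xi$, with $\xi\perp e_i$ and $\norm\xi\le2\delta$.

\paragraph{Step 2: a one-sided bound on the wedge.}
Fix $g'$. Put $\phi(t)=\sgn(a_i^*)R$, and let $\norm\phi_t$ be its Gaussian $L^2$ norm in $t$. Let $D_\xi=|\xi^\top g'|$. After reflecting $t$ if necessary,
\[
a_i^*\,\E_t\big[R\,\Psi_{v_i,w_{j(i)}}\big]=2\beta_i\,\E_t\big[t\,\phi(t)\,\I_{0<t<D_\xi}\big].
\]
Let $h\le1$, and let $\mathcal J$ be the total size of the downward slope changes of $\phi$ in $0<|t|<3h$. Take $0<t<h\le t_1\le2h$. The mean slope on $[t,t_1]$ exceeds that on $[t_1,t_1+h]$ by at most $\mathcal J$. Thus
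\[
\phi(t)\ge-3|\phi(t_1)|-2|\phi(t_1+h)|-2h\mathcal J .
\]
Averaging over $t_1$ gives $\phi(t)\ge-Ch^{-1/2}\norm\phi_t-2h\mathcal J$. So if $D_\xi\le h$,
\[
\E_t\big[t\,\phi(t)\,\I_{0<t<D_\xi}\big]\ge-CD_\xi^2\big(h^{-1/2}\norm\phi_t+h\mathcal J\big).
\]
If $D_\xi>h$, the same bound follows from Cauchy--Schwarz, because $D_\xi^{3/2}\le D_\xi^2h^{-1/2}$.

The kink of teacher $i$ is at $t=0$, so it is not counted in $\mathcal J$. Students in $T_i$ with the correct sign change the slope upward. Students in $T_i$ with the wrong sign contribute at most $2\nu$. By \eqref{eq:far}, each remaining neuron has its kink in $(-3h,3h)$ with probability at most $12h/\Delta$. Cauchy--Schwarz gives $\E[D_\xi^2\mathcal J]\le C\delta^2(\nu+\sqrt{h/\Delta})$.

Average over $g'$, sum over $i$, and set $h=H\norm R^{2/3}$. We get
\[
\sum_ia_i^*\ip R{\Psi_{v_i,w_{j(i)}}}\ge-P\norm R^2\big(H^{-1/2}+H\nu+H^{3/2}\norm R^{1/3}\big).
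\]
Choose $H=(6P)^2$. If $\nu$ and $\norm R$ are at most $A^{-C}$ with $C$ large, then $h\le1$ and the right side is at least $-\norm R^2/2$. The lemma follows from \eqref{eq:wedge}.\qed

\section{Proof of Global Convergence (Theorem~\ref{thm:main})}\label{app:main}

The constants are chosen in the order $C_0,C_1,C_2,C_3$. Once $C_2$ is large, every expression $P\zeta^{-C}\log^C(1/\sigma)\sigma^c$ below is as small as we need. Put $\kappa=\sigma\epsilon$. At step $t$ we write $F$ for $F_{\lambda_t}$. By Markov's inequality, $\norm{W_0}^2\le2md/p\le A/2$ with probability $1-p/2$. We work on this event.

\subsection{One Step of Gradient Descent}

\begin{lemma}\label{lem:step}
Suppose $\norm{\theta_{t'}}\le1/\sigma$ for all $t'\le t$. Then $\norm{w_j}^2\le a_j^2+A$ at time $t$, and
\begin{align*}
L(\theta_{t+1})&\le L(\theta_t)-\eta\ip{\nabla L}{\nabla F}+\eta\kappa^{21},\\
F(\theta_{t+1})&\le F(\theta_t)-\eta\norm{\nabla F}^2+\eta\kappa^{21},\\
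\norm{\theta_{t+1}-\theta^\circ}^2&\le\norm{\theta_t-\theta^\circ}^2-2\eta\ip{\theta_t-\theta^\circ}{\nabla F}+\eta\kappa^{21}\qquad\text{if }\norm{\theta^\circ}\le1 .
\end{align*}
The last inequality also holds for the output weights alone.
\end{lemma}

\begin{proof}
The gradients up to time $t$ are at most $\kappa^{-C}$, and so are $m$ and all $1/\lambda_{t'}$. As in \citet{dhl}, we track $q_j=\norm{w_j}^2-a_j^2$. By \eqref{eq:balance}, one step changes it to
\[
(1-2\eta\lambda_{t'})q_j+O\big(\eta(\eta+\tau)\kappa^{-C}\big).
\]
It starts in $[0,A/2]$. So it stays in $[-\iota^2,A/2+\iota^2]$, where $\iota^2=(\eta+\tau)\kappa^{-C}$. In particular $|a_j|\le\norm{w_j}+\iota$.

Suppose a neuron $(a,w)$ moves by $(\alpha,u)$. Its output differs from its linearization by at most
\[
|\alpha||u^\top x|+2|a||u^\top x|\,\I_{|w^\top x|\le|u^\top x|}.
\]
After whitening, this event depends on two coordinates and is a cone of angle at most $C\norm u/(\gamma\sigma\norm w)$. So the second term has norm at most
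\[
C|a|\norm u\min\Big\{1,\Big(\frac{\norm u}{\gamma\sigma\norm w}\Big)^{1/2}\Big\}\le C\iota\norm u+\kappa^{-C}\norm u^{3/2}.
\]
The step has length at most $\eta\kappa^{-C}$. Expanding the squares gives all three inequalities, with error $\eta(\iota+\sqrt\eta+\tau)\kappa^{-C}$. This is at most $\eta\kappa^{21}$ when $C_3$ is large.
\end{proof}

The norm bounds in each stage below verify the hypothesis of Lemma~\ref{lem:step} by induction.

\subsection{The Four Stages}

\paragraph{Stage 1: a coarse fit.}
Let $\ell_0=b\Delta^{C'}$, where $C'$ is fixed in Stage 2. For each $i$, an initial neuron satisfies $\angle(\tilde w_j,\tilde v_i)\le\Delta^{C'}/8$ and $\norm{\tilde w_j}\ge\Delta$ with probability at least $\Delta^C$. Put $n_0=\lceil64\Delta^{-2C'-2}\rceil$. For large $C_0$, a Chernoff bound shows that with probability $1-p/2$ every teacher neuron has $n_0$ such students. These groups are disjoint.

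Set $a_j^\circ=a_i^*\norm{\tilde v_i}/(n_0\norm{\tilde w_j})$ on the group of teacher $i$, and $a_j^\circ=0$ elsewhere. Then $\norm{a^\circ}\le b/(\Delta\sqrt{n_0})\le\ell_0/8$. Let $f^\circ$ be the network with output weights $a^\circ$ and the current neurons $W$. As long as $\norm{W-W_0}\le1$,
\[
\norm{f^\circ-f^*}\le\ell_0/8+\sigma(1+A)+\norm{a^\circ}\norm{W-W_0}\le\ell_0/2 .
\]
If also $\norm R\ge\ell_0$, then $\ip{a-a^\circ}{\nabla_aL}=\ip R{f-f^\circ}\ge\norm R^2/2$. Both $\lambda_0$ and $\kappa^{21}$ are much smaller than $\ell_0^2$, so Lemma~\ref{lem:step} gives
\[
\norm{a_{t+1}-a^\circ}^2\le\norm{a_t-a^\circ}^2-\eta\norm{R_t}^2/2 .
\]
During this stage we therefore have $\norm{a_t}\le\ell_0/4$ and $\sum_t\eta\norm{R_t}^2\le\ell_0^2/32$. Since $\norm{R_t}\ge\ell_0$, also $\sum_t\eta\le1/32$ and $\sum_t\eta\norm{R_t}\le\ell_0/32$. The neurons move by at most
\[
\sum_t\eta\big(\norm{a_t}\norm{R_t}+\lambda_0\norm{W_t}+\tau\big)<1,
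\]
which closes the induction. So within $1/\eta$ steps we reach $\norm R<\ell_0$, with $\norm\theta\le A$.

\paragraph{Stage 2: descent to the noise level.}
Let $P_0$ be the polynomial in Theorem~\ref{thm:grad}(a), and put $\bar B=1000(A+P_0)\log(1/\sigma)$. This stage lasts while $\norm{R_t}\ge\sigma\bar B^2$. We show by induction that $L_t$ decreases and that $B_t\le\bar B$.

Under these conditions $\rho\le2\norm R\le2\ell_0$. For large $C'$ and $C_2$, Theorem~\ref{thm:grad}(a) applies with $\omega\le1/8$. Then \eqref{eq:a1} gives
\begin{equation}\label{eq:radial}
\tfrac12\ip\theta{\nabla L}\ge L-(2P_0+\omega\bar B)\norm{\nabla L}.
\end{equation}
It follows that $L\le\bar B\norm{\nabla L}$. Hence $\norm{\nabla L}\ge\sigma^2\bar B^3/2\ge4\lambda_0\bar B$. Lemma~\ref{lem:step} now gives $L_{t+1}\le L_t-\eta\norm{\nabla L_t}^2/2$. So the stage lasts at most $\sigma^{-4}/\eta$ steps, and
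\begin{equation}\label{eq:length}
\eta\norm{\nabla L_t}\le2\bar B\,d_t,\qquad d_t=\frac{L_t-L_{t+1}}{L_t}.
\end{equation}
During the stage $L_t\in[\sigma^2,\ell_0^2]$. Comparing sums with integrals gives $\sum_td_t\le3\log(1/\sigma)$ and $\sum_tL_t^{c/2}d_t\le C\ell_0^c$. Therefore
\[
\sum_t\omega_td_t\le C\Delta^{cC'-C}+3P_0\bar B^3\sigma^{1/24}\log(1/\sigma)\le\frac1{100}.
\]
Here we have fixed $C'$, depending only on $k$, to make the first term small.

Apply Lemma~\ref{lem:step} with $\theta^\circ=0$, together with \eqref{eq:radial} and \eqref{eq:length}. One step increases $\norm\theta^2$ by at most $8\bar B(2P_0+\omega_t\bar B)d_t+\eta\kappa^{21}$. Summing,
\[
\norm{\theta_{t+1}}^2\le A^2+48P_0\bar B\log(1/\sigma)+0.08\bar B^2+1\le\bar B^2/4 .
\]
This closes the induction. At the end of the stage, $F_{\lambda_0}\le\sigma^2\bar B^4$.

\paragraph{Stage 3: alignment.}
Stages 1 and 2 take fewer than $T/2$ steps, so we still have $\lambda=\lambda_0=\zeta^4\sigma^2$. Consider an iterate with $F\le2\sigma^2\bar B^4$. It has $B\le\hat B:=3\bar B^2/\zeta^2$ and $\rho\le2\sigma\hat B^2$. So Theorem~\ref{thm:grad}(a) applies, with $\omega\le P\hat B^C\sigma^c$. Using $\norm{\nabla L}\le\norm{\nabla F}+\lambda B$ in \eqref{eq:a2},
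\[
F-\lambda\le P\hat B\norm{\nabla F}+P\hat B^C\sigma^{2+c}\le\sigma^{-1}\norm{\nabla F}+\zeta\lambda .
\]
Hence
\begin{equation}\label{eq:s3}
\lambda_0(1+2\zeta)\le F_{\lambda_0}\le2\sigma^2\bar B^4\quad\Longrightarrow\quad\norm{\nabla F_{\lambda_0}}\ge\zeta^5\sigma^3\ge\kappa^{10}.
\end{equation}

\paragraph{Stage 4: decreasing the weight decay.}
For every $\lambda\in[\epsilon^8\lambda_0,\lambda_0]$, Theorem~\ref{thm:grad}(b) gives
\begin{equation}\label{eq:s4}
\lambda(1+\zeta\epsilon^2/2)\le F_\lambda\le\lambda(1+4\zeta)\quad\Longrightarrow\quad\norm{\nabla F_\lambda}\ge\lambda\zeta\epsilon^2/P\ge\kappa^{10}.
\end{equation}
In the ranges \eqref{eq:s3} and \eqref{eq:s4}, a step lowers $F$ by at least $\eta\kappa^{20}/2$. Below these ranges, a step raises $F$ by at most $\eta\kappa^{21}\le\lambda\zeta\epsilon^2/2$. Since $F\le1$, after at most $T/2$ further steps we have
\begin{equation}\label{eq:goal}
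F_\lambda\le\lambda(1+\zeta\epsilon^2),
\end{equation}
and this persists until $\lambda$ changes. So \eqref{eq:goal} holds at the end of the first block of $T$ steps.

When $\lambda$ drops to $\lambda'\ge\lambda/(1+\zeta)$, we have $F_{\lambda'}\le F_\lambda\le\lambda'(1+3\zeta)$. The argument then repeats, using \eqref{eq:s4} alone. Thus \eqref{eq:goal} holds for all $t\ge T_*$, with $\lambda=\epsilon^8\zeta^4\sigma^2$.

For these $t$, the right side in Lemma~\ref{lem:cert} is at most $2P\zeta\epsilon^2$. This is at most $\epsilon^2/8$ when $C_1$ is large. By Cauchy--Schwarz and $\sum_jm_j\le2$, we get $\sum_i\sum_{j\in T_i}m_j\angle(w_j,v_i)\le\epsilon/2$. So the student $\epsilon$-matches the teacher.\qed

\subsection{Proofs of Corollary~\ref{cor:sample} and Claim~\ref{claim:random}}

\begin{proof}[Proof of Corollary~\ref{cor:sample}]
(a) While $\norm\theta\le1/\sigma$, a one-sample gradient is unbiased and has second moment at most $\kappa^{-C}$. Take batches of size $\kappa^{-C}T_*/(\tau^2p)$. By Chebyshev's inequality, the first gradient error larger than $\tau$ occurs at any given step with probability at most $p/T_*$. A union bound finishes the proof.

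(b) The teacher equals $f^*(x)+u^{*\top}x$ with $u^*=\sum_ia_i^*v_i$. Even and odd functions are orthogonal, so the loss is $L(\theta)+\frac12(u-u^*)^\top\Sigma(u-u^*)$. Thus $\theta$ still follows \eqref{eq:gd}. The vector $u$ follows inexact gradient descent on a $\gamma^2\sigma^2$-strongly convex quadratic, and it stays bounded. After $T$ steps at the final value of $\lambda$,
\[
\norm{u-u^*}\le C\Big(e^{-\gamma^2\sigma^2\eta T}+\frac{\lambda+\tau}{\gamma^2\sigma^2}\Big)\le\epsilon .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:random}]
Restrict the projection onto the top eigenspace to a fixed plane. Its singular values are distributed as those of $\Xi_k(\Xi^\top\Xi)^{-1/2}$. Here $\Xi$ is a $d\times2$ standard Gaussian matrix, and $\Xi_k$ consists of its first $k$ rows. With probability $1-q$, all singular values of $\Xi_k$ and of $\Xi/\sqrt d$ lie in $[cq,C/q]$. Take $q=p/r^2$, and a union bound over planes containing each pair of teacher neurons. On each plane, $\sqrt d\,M^\top$ then has singular values in $[c\Delta_0q^2,C/q^2]$. Since $r\le1/\Delta_0$, this map changes lengths and angles by factors of at most $(\Delta_0p)^{-C}$.
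\end{proof}

\section{Proof of the Lower Bound (Theorem~\ref{thm:lower})}

We adapt the teacher of \citet{dkkz} and use the counting argument of \citet{szo}. Let $u_i=(\cos(\pi i/r),\sin(\pi i/r))$, and define on $\R^2$
\[
h(t)=\frac1r\sum_{i=1}^r(-1)^i|u_i^\top t| .
\]
Rotation by $\pi/r$ changes the sign of $h$. So its angular frequencies are odd multiples of $r$, and under $N(0,I_2)$ it is orthogonal to all polynomials of degree below $r$. On the unit circle its component of frequency $r$ has amplitude $4/(\pi(r^2-1))$. Hence $cr^{-2}\le\norm h\le1$.

By a random choice, there are $e^{cd}$ matrices $O\in\R^{(d-2)\times2}$ with orthonormal columns such that $\norm{O^\top O'}_{\mathrm{op}}\le1/2$ for all distinct pairs. Let $f_O$ be the teacher with $v_i=(u_i,Ou_i)/\sqrt2$ and $a_i^*=(-1)^i/r$. It satisfies both assumptions with the stated parameters. Writing $x=(z,\sigma y)$,
\[
f_O(x)=\sqrt{\tfrac{1+\sigma^2}2}\;h(g_O),\qquad g_O=\frac{z+\sigma O^\top y}{\sqrt{1+\sigma^2}}\sim N(0,I_2).
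\]
The cross-covariance of $g_O$ and $g_{O'}$ has operator norm at most $(1+\sigma^2/2)/(1+\sigma^2)\le1-\sigma^2/4$. On Hermite components of degree $l$, it acts by its $l$-th tensor power. Only degrees $l\ge r$ occur, so $|\ip{f_O}{f_{O'}}|\le e^{-r\sigma^2/4}\le\tau^2/4$.

Suppose a query $q$ has $|\ip q{f_O}|>\tau$ for $n_q$ of the teachers. With suitable signs,
\[
n_q^2\tau^2\le\Big\|\sum\pm f_O\Big\|^2\le n_q+n_q^2\tau^2/4,
\]
so $n_q\le2/\tau^2$. Fix the algorithm's randomness, and let the oracle answer $0$ whenever that is allowed. If the algorithm makes $n$ queries, then for all but $2n/\tau^2$ teachers every answer is $0$, and the output $\hat f$ is the same. If $\norm{\hat f-f_O}\le\norm{f_O}/2$, then $\hat f/\norm{\hat f}$ has inner product at least $\norm{f_O}/2>\tau$ with $f_O$. This holds for at most $2/\tau^2$ teachers. Success with probability $1/2$ on every teacher therefore requires $2(n+1)/\tau^2\ge e^{cd}/2$.\qed

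\end{document}
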